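# A Primal-Dual Large-update Interior-point Algorithm for Semi-definite Optimization Based on a Slowly Varying Schur Complement

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-definite optimization (SDO) problems of order $n$ whose constraint matrices are given as linear combinations of $N$ rank-one matrices, $n\le N\le n^2$. The large-update algorithm of Zhao and Zhang takes $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ Newton steps, each of cost $N^{\omega+o(1)}$. We keep its barrier updates and its starting hypothesis, a strictly feasible point with barrier value $O(n)$, and replace its inner loop by a randomized procedure. In exact real arithmetic the expected total cost becomes $\sqrt n\,N^{\chi+o(1)}\log\frac n\epsilon$, where $\chi=\max\{\omega-\frac14,\omega'\}$. Here $\omega$ and $\omega'$ are exponents for multiplying an $N\times N$ matrix by an $N\times N$ and an $N\times\sqrt N$ matrix. The exponents announced in 2026 give $\chi=2$. The max-cut relaxation is then solved in $n^{5/2+o(1)}\log\frac n\epsilon$ expected operations, where Newton-based path following has exponent $11/4$. The gain is in total work, not in the number of inner steps.

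**Keywords** Semi-definite optimization, Interior-point algorithm, Large-update method, Schur complement, Arithmetic complexity

## 1. Introduction

Our subject is the work that a large-update interior-point method (IPM) needs to solve the SDO problem

$$(P)\qquad \min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\quad X\succeq0,$$

together with its dual

$$(D)\qquad \max\ b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0 .$$

Here $n\ge2$ and $C\in S^n$ is arbitrary. The $A_i$ are linearly independent and are given in the form

$$A_i=\sum_{k=1}^N\Xi_{ik}\,a_ka_k^T,\qquad n\le N\le n^2.\tag{1}$$

In particular $m\le N$. Every problem has such a form. If the $A_i$ together occupy $e$ positions above the diagonal, the unit vectors and suitable sums of two of them give $N=n+e$.

Zhao and Zhang [1] base their algorithm on the kernel function

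$$\psi(t)=\frac{t^2-1}2-(t-1)e^{p(1/t-1)},\qquad 1\le p<2.\tag{2}$$

Their Theorem 5.9 bounds the number of Newton steps by $O(\sqrt n(\log n)^2\log\frac n\epsilon)$. Self-regular kernels [2] save one factor $\log n$, and short-step methods [3] save both. For data of the form (1), all these results give the total cost $\sqrt nN^{\omega+o(1)}\log\frac n\epsilon$.

In linear optimization, much more is saved by reusing work between steps. This idea starts with Karmarkar [4], and the total cost has now reached matrix multiplication time [5, 6]. For SDO the following costs are known, up to lower-order factors.

- Jiang et al. [7] obtain $\sqrt n(mn^2+m^\omega+n^\omega)$, and Huang et al. [8] obtain $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$.
- For sum-of-squares problems, which have the form (1), Jiang, Natura and Weinstein [9] obtain a bound with leading term $nN^{\omega-1/2}$.
- Song and Zhang [10] construct a matrix version of the Lee–Sidford barrier [11] and obtain $n^\omega+n^2m^{3/2}$ for $m\le n$.
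- For $m=\Theta(n)$, the same authors [12] obtain $n^{13/4}$ for dense data, and $n^{313/108}$ when $m\le n$ and the constraints have at most $n^2$ nonzero entries.

When $m=\Theta(n)$, none of these bounds is below $n^{\omega+1/2}$, even for the constraints $X_{ii}=1$. One obstacle is that a rank-one change of $S$ can change the Schur complement matrix by a constant factor in every direction.

We overcome this obstacle by following a weighted central path on which the Schur complement moves by at most $N^{1/4}$ per step in relative Frobenius norm. The weights have trace at most $\sqrt N$, so they can be computed from thin matrix products. Under the hypotheses of [1, Theorem 5.9], we prove the expected bound

$$\sqrt n\,N^{\chi+o(1)}\log\frac n\epsilon,\qquad \chi=\max\{\omega-\tfrac14,\ \omega'\}.$$

The values $\omega=9/4$ [13] and $\omega'=2$, recorded for the real field in [12, Fact 2.1], give $\chi=2$. For $N=\Theta(n)$, the whole run then costs as much as $n^{1/4+o(1)}\log\frac n\epsilon$ Newton steps. The saving of $N^{1/4-o(1)}$ also holds with the earlier exponents of [14] and with schoolbook multiplication. For unstructured dense data, where $N=\Theta(n^2)$, our bound does not improve on [8, 12].

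Our weights are a regularized, scaled-down version of the matrix Lewis weights of [10], where Gaussian estimates of them also appear. There they lower the barrier parameter; here they slow down the Schur complement. Low-rank maintenance of the slack matrix comes from [7, 8], the multiscale refresh schedule from robust IPMs [15], and the randomized range finder from [16].

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 studies the weighted centers. The complexity bound is proved in Section 5. Examples and closing remarks occupy Sections 6 and 7.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\circ$ for the entrywise product. The relation $U\approx_\alpha U'$ means $e^{-\alpha}U'\preceq U\preceq e^\alpha U'$. On positive definite matrices, $\operatorname{dist}(U,U')=\|\log(U^{-1/2}U'U^{-1/2})\|$ is the usual Riemannian distance.

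## 2. Preliminaries

Put $A(h)=\sum_ih_iA_i$, $S(y)=C-A(y)$ and $\mathcal A(U)=(A_i\bullet U)_i$. Define

$$H(U,U')_{ij}=\operatorname{Tr}(A_iUA_jU'),\qquad \mathcal G(G,U)=\sum_{i,j}G_{ij}A_iUA_j .$$

Both maps are bilinear and send pairs of positive semi-definite matrices to positive semi-definite matrices. With $F=[a_1,\dots,a_N]$ and $\hat U=F^TUF$,

$$\mathcal A(U)=\Xi\operatorname{diag}\hat U,\qquad H(U,U')=\Xi(\hat U\circ\hat U')\Xi^T,\qquad \mathcal G(G,U)=F\big((\Xi^TG\Xi)\circ\hat U\big)F^T.\tag{3}$$

As in [1], $\Psi(X,S;\mu)=\sum_i\psi(v_i)$, where the $v_i>0$ are the square roots of the eigenvalues of $XS/\mu$. For $P=S(y)^{-1}\succ0$, the Newton decrement of $-c^Ty-\log\det S(y)$ is

$$\lambda(y;c)=\|H(P,P)^{-1/2}(\mathcal A(P)-c)\|.$$

We use the following facts from [3]. If $\lambda=\lambda(y;c)\le1/4$, this function has a minimizer $y(c)$, and $\operatorname{dist}(S(y),S(y(c)))=O(\lambda)$. A Newton step then gives decrement at most $2\lambda^2$.

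**Lemma 2.1** Let $\lambda(y;b/\mu)\le1/10$ and let $d$ be the Newton direction. Then $X=\mu(P+PA(d)P)$ is strictly feasible for $(P)$, $X\bullet S(y)\le2n\mu$, and $\Psi(X,S(y);\mu)<1$.

*Proof.* The Newton equation says $\mathcal A(X)=b$. Moreover $\sum_i(v_i^2-1)^2=\lambda^2\le0.01$. By [1, Lemma 4.1], $\psi''$ is decreasing, and $\psi''(0.9)<12$. Hence $\Psi\le6\sum_i(v_i-1)^2\le0.06$. □

Arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost. The symbols $\omega$ and $\omega'$ denote any valid exponents for the two products named in the abstract. Rectangular multiplication exponents are symmetric and convex in the dimensions [17]. So for $r\le N$, a product with dimensions $N,N,r$ in any order costs at most

$$T(r)=N^{\chi+o(1)}\max\{1,r/\sqrt N\}^{1/2}.\tag{4}$$

The same bound covers finding an orthonormal basis for the span of $r$ vectors, and a Cholesky factorization or inversion of order $r$. By (3), a Newton step costs $N^{\omega+o(1)}\le\sqrt nN^{\chi+o(1)}$.

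We also need two probabilistic results.

- **(G1)** [18] If $Z=\sum_ig_iZ_i$ with fixed $Z_i\in S^n$ and independent standard Gaussians $g_i$, then $\mathbb E\|Z\|_2^4=O(\log^2n)\,\|\mathbb EZ^2\|_2^2$.
- **(G2)** (Hypercontractivity [19]) If $\xi$ is a polynomial of degree at most two in Gaussian variables, with values in a Euclidean space, then $\|\xi\|\le eq\,(\mathbb E\|\xi\|^2)^{1/2}$ with probability at least $1-e^{-q}$, for every $q\ge2$.

## 3. The primal-dual algorithm for SDO

Let $s_0$ be a sufficiently large absolute integer, and set

$$s=\max\{s_0,\lceil2^{\sqrt{\log_2N}}\rceil\},\quad\Gamma=s^4,\quad\eta=s^{-2},\quad\delta=s^{-30},\quad\bar\beta=N^{-1/2},\quad\beta_0=\delta N^{-2}.$$

Then $s^{O(1)}=N^{o(1)}$ and $(Ns)^{O(1)}=2^{o(s)}$. Up to Lemma 5.4, the constants in $O(\cdot)$ are absolute and independent of $s_0$, so one factor $s$ absorbs any of them.

For $z=(y,B)\in R^m\times S^n$ with $S=S(y)\succ0$, let

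$$P=S^{-1},\qquad Y_k=(PB)^kP,\qquad H_z=H(P+Y_{s-1},P),\qquad M_z=H_z+\Gamma H(P,P).$$

**Definition 3.1** Let $0\le\beta\le\bar\beta$. We call $z$ a *$(c,\beta)$-center* if $S\succ0$, $B\succeq0$ and

$$\mathcal A(\Gamma P+Y_s)=\Gamma c,\qquad B=\beta\,\mathcal G(H_z^{-1},P).\tag{5}$$

The first equation is the stationarity condition in $y$ for $-\Gamma c^Ty-\Gamma\log\det S+\frac1s\operatorname{Tr}(BS^{-1})^s$. The last term is a power barrier of the kind used in [2]. For $\beta=0$, the center is $(y(c),0)$.

Near a center $z_*$, we measure the error in (5) by

$$\mathcal R_{c,\beta}(z)=\Big(M_{z_*}^{-1}\big(\mathcal A(\Gamma P+Y_s)-\Gamma c\big),\ B-\beta\,\mathcal G(H_z^{-1},P)\Big).$$

Section 5 constructs an estimate $\tilde{\mathcal R}$ of this vector that does not require knowing $z_*$.

A *move* $(c,\beta)\to(c',\beta')$ is one of the following, with $|t|\le\delta/\sqrt n$:

1. $\beta'=\beta=\bar\beta$ and $c'=(1+t)c$;
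2. $c'=c$ and $0<\beta'=(1+t)\beta\le\bar\beta$;
3. $c'=c$ and $\{\beta,\beta'\}=\{0,\beta_0\}$.

For $\alpha\in[\frac12,2]$, we pass from $(c,0)$ to $(\alpha c,0)$ by raising $\beta$ to $\bar\beta$, rescaling $c$, and lowering $\beta$ to $0$. This schedule has at most $\sqrt n\,s^{31}$ moves.

> **Procedure TRACK**$(y,c,\alpha)$, for $\lambda(y;c)\le1/4$ and $\alpha\in[\frac12,2]$
>
> 1. Take Newton steps until $\lambda(y;c)\le\delta$. Set $z:=(y,0)$.
> 2. For each move $(c,\beta)\to(c',\beta')$ of the schedule, repeat $s^4$ times the *correction* $z:=z-\eta\tilde{\mathcal R}_{c',\beta'}(z)$.
> 3. If no factorization broke down, $S(y)\succ0$ and $\lambda(y;\alpha c)\le1/10$, return $y$. Otherwise restart from the input.

> **Algorithm 1**
>
> **Input:** $\tau\ge1$; $\epsilon\in(0,1]$; a fixed $\theta\in(0,1)$; a strictly feasible $(X^0,y^0,S^0)$ with $\Psi(X^0,S^0;1)\le\tau$.
>
> Find $y$ with $\lambda(y;b)\le1/4$ by Lemma 5.5, and set $\mu:=1$.
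>
> **while** $2n\mu>\epsilon$ **do**
>
> - Set $\mu:=(1-\theta)\mu$.
> - Reach $\lambda(y;b/\mu)\le1/10$ by $\lceil\log_2\frac1{1-\theta}\rceil$ calls of TRACK.
> - Set $S:=S(y)$ and compute $X$ by Lemma 2.1.

## 4. Properties of the Weighted Centers

Fix a $(c,\beta)$-center $z_*=(y_*,B)$. The *local norm* of a displacement $v=(d,E)$ is given by

$$\|v\|_\circ^2=d^TM_{z_*}d+\operatorname{Tr}\big(E(P+Y_{s-1})EP\big),$$

with $P$ and $Y_{s-1}$ taken at $z_*$. All definitions are compatible with congruences and with changes of basis among the $A_i$. For the analysis we may therefore assume $S(y_*)=I$ and $H_{z_*}=I$.

Put $W=I+B^{s-1}$. The matrices $W^{1/2}A_i$ are then orthonormal, and $B=\beta\sum_iA_i^2$.

Work in an eigenbasis of $B$. Let $w_a$ be the eigenvalues of $W$, and put $\bar w_{ab}=(w_a+w_b)/2$. On real or complex symmetric matrices, define the mutually dual norms

$$\|E\|_W^2=\|W^{1/2}E\|^2=\sum\bar w_{ab}|E_{ab}|^2,\qquad\|U\|_*^2=\sum|U_{ab}|^2/\bar w_{ab}.$$

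Since $1\le\bar w_{ab}\le w_aw_b$,

$$\|W^{-1/2}UW^{-1/2}\|\le\|U\|_*\le\|U\|.\tag{6}$$

With $\Delta=-A(d)$, we have $\|v\|_\circ^2=\Gamma\|\Delta\|^2+\|\Delta\|_W^2+\|E\|_W^2$. By duality,

$$\|(M_{z_*}^{-1}\mathcal A(U),0)\|_\circ\le\min\{\Gamma^{-1/2}\|U\|,\ \|U\|_*\}.\tag{7}$$

**Lemma 4.1**

- (a) $\operatorname{Tr}B+\operatorname{Tr}B^s=\beta m\le\sqrt N\le n$, and $B\preceq2I$.
- (b) $\beta\sum_iA_iWA_i\preceq5I$.
- (c) If $z'=(y',B')$ is an $(\alpha c,\beta')$-center with $\alpha\in[\frac12,2]$, then $S(y')\approx_{O(\log n)}S(y_*)$ and $H_{z'}\approx_{O(\log n)}H_{z_*}$.

*Proof.* (a) We have $\operatorname{Tr}(WB)=\beta\sum_i\|W^{1/2}A_i\|^2=\beta m$. Also $\sqrt N\le2^s$.

(b) The part of $W$ on which $B$ has eigenvalues at most $1$ is bounded by $2I$, so it contributes at most $2B\preceq4I$. At most $\beta m$ eigenvectors $u_a$ remain. For each of them and each unit vector $x$, Bessel's inequality gives

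$$\sum_iw_a(u_a^TA_ix)^2=\sum_i\big(W^{1/2}A_i\bullet u_ax^T\big)^2\le1.$$

Together they contribute at most $\beta^2m\le1$.

(c) The matrix $X=P+Y_s/\Gamma$ satisfies $\mathcal A(X)=c$, $X\succeq P$ and $X\bullet S\le2n$. The analogous statements hold at $z'$. From $(\alpha X-X')\bullet(S-S')=0$ we get $\alpha P\bullet S'+P'\bullet S\le6n$, which proves the first claim. The second follows because $P\preceq P+Y_{s-1}\preceq(n+2)P$ at every center. □

The next lemma explains why the Schur complement moves slowly.

**Lemma 4.2** For complex symmetric $U$ and $U'$:

- (a) $\beta\|H(U,I)\|^2\le2\|U\|_*^2$ and $\beta\|H(W,U')\|^2\le5\|U'\|^2$.
- (b) $\|H(U,U')\|\le\|U\|_*\|U'\|$ and $\|H(U,U')\|_2\le\|W^{-1/2}UW^{-1/2}\|_2\|U'\|_2$.

*Proof.* Write $U=(WZ+ZW)/2$ with $Z$ symmetric, so that $\|Z\|_W=\|U\|_*$. Then $H(U,I)$ is the symmetric part of the matrix with entries $W^{1/2}A_i\bullet W^{1/2}ZA_j$. Bessel's inequality gives

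$$\beta\|H(U,I)\|^2\le\beta\sum_j\|W^{1/2}ZA_j\|^2\le\|B\|_2\|Z\|_W^2 .$$

In the same way, Lemma 4.1(b) gives $\beta\|H(W,U')\|^2\le\beta\sum_j\|W^{1/2}A_jU'\|^2\le5\|U'\|^2$.

For (b), observe that $H(U,U')$ is the compression of the map $Z\mapsto W^{-1/2}UW^{-1/2}ZU'$ to the orthonormal system $W^{1/2}A_i$, and use (6). □

**Lemma 4.3** There is an absolute $c_0>0$ such that $\mathcal R=\mathcal R_{c,\beta}$ is holomorphic on the complex ball of points $z=z_*+v$ with $\|v\|_\circ\le c_0/s$. On this ball $\|H_z-I\|_2\le\frac12$, and each of

$$\|Y_{s-1}-B^{s-1}\|_*,\quad\|Y_s-B^s\|_*,\quad\|H_z-I\|_2,\quad\sqrt\beta\,\|H_z-I\|,\quad\|\mathcal R(z)\|_\circ$$

is $O(s\|v\|_\circ)$. On the ball of half the radius, the second derivative of $\mathcal R$ has norm $O(s^2)$.

*Proof.* We first show that for symmetric $E_0,\dots,E_j$ with $j\ge1$, and exponents $k_i\ge0$ with sum $k\le s$,

$$|\operatorname{Tr}(B^{k_0}E_0\cdots B^{k_j}E_j)|\le2\prod_i\|E_i\|_W.\tag{8}$$

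Let $B_+=\max(B,I)$, defined spectrally. Write $B^{k_i}=B_+^{k_i}C_i$, where the $C_i$ are contractions commuting with $B_+$. Keep the $C_i$ fixed and let the exponents of $B_+$ be complex. By the three-lines theorem, the supremum of the modulus of the trace over their imaginary parts is log-convex in their real parts.

We may therefore assume that one real part is $k$ and the others vanish. Split this power equally between its two neighbouring $E_i$, and use $B_+^k\preceq2W$. Bound those two factors in Frobenius norm and all others in spectral norm. This proves (8).

At $z$ we have $P=I+\Delta'$ with $\Delta'=-\Delta(I+\Delta)^{-1}$. Hence $\|\Delta'\|\le2\|\Delta\|$ and $\|\Delta'\|_W\le2\|\Delta\|_W$. For $k\in\{s-1,s\}$, expand $Y_k=((I+\Delta')(B+E))^k(I+\Delta')$, pair it with a test matrix, and apply (8). This gives

$$\|Y_k-B^k\|_*\le2\big((1+2\|v\|_\circ)^{2s+1}-1\big)=O(s\|v\|_\circ).$$

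With $U_1=P+Y_{s-1}-W$, we have $H_z-I=H(U_1,I)+H(W,\Delta')+H(U_1,\Delta')$. Lemma 4.2 now gives the bounds on $H_z-I$.

Let $\mathcal T=\beta\mathcal G(H_z^{-1},P)$ and $\|U\|_*\le1$. Then

$$\operatorname{Tr}(U(\mathcal T-B))=\beta\operatorname{Tr}\big((H_z^{-1}-I)H(U,P)\big)+\beta\operatorname{Tr}H(U,\Delta').\tag{9}$$

The first term is $O(s\|v\|_\circ)$, since $\sqrt\beta\|H(U,P)\|=O(1)$. The second has modulus at most $\beta\sqrt m\|\Delta'\|\le\|\Delta'\|$. This bounds the second component of $\mathcal R$, and (7) bounds the first. Cauchy's estimates give the last assertion. □

**Lemma 4.4** There are a linear map $\mathcal J$, a number $\kappa=O(s^3)$ and a norm $|\cdot|$ on real displacements such that

$$\|D\mathcal R(z_*)-\mathcal J\|_\circ\le7s^{-2},\qquad\|v\|_\circ\le|v|\le\kappa\|v\|_\circ,\qquad|(I-\eta\mathcal J)v|=|v|-\|v\|_\circ.$$

*Proof.* *The derivative.* Put $D_kE=\sum_{j=0}^{k-1}B^jEB^{k-1-j}$. The derivative of $Y_k$ in the direction $v$ is $D_kE-D_{k+1}\Delta$. Define $K$ by $U\bullet KU'=\beta\,H(U,I)\bullet H(U',I)$.

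By (9), the derivative of $\mathcal T$ is $-K(D_{s-1}E-D_s\Delta)+E'$, where

$$U\bullet E'=\beta\,H(U,I)\bullet\big(H(\Delta,I)+H(W,\Delta)\big)-\beta\operatorname{Tr}H(U,\Delta).$$

Lemma 4.2 gives $\|E'\|_W\le7\|\Delta\|\le7s^{-2}\|v\|_\circ$. We drop $E'$ and define

$$\mathcal Jv=\Big(M_{z_*}^{-1}\mathcal A(-\Gamma\Delta-D_{s+1}\Delta+D_sE),\ E+K(D_{s-1}E-D_s\Delta)\Big).$$

*A factorization.* Use the inner product of $\|\cdot\|_\circ$, and let $\Pi_1,\Pi_2$ be the projections onto the two components. Put $\mathcal P(d,E)=(d,K(WE+EW)/2)$. This map is self-adjoint, and $0\preceq\mathcal P\preceq2I$ by Lemma 4.2(a). Let $\mathcal Q$ be the self-adjoint map of the quadratic form

$$q(v)=\Gamma\|\Delta\|^2+\Delta\bullet D_{s+1}\Delta-2\Delta\bullet D_sE+E\bullet D_{s-1}E.$$

Then $\mathcal J=\Pi_2+\mathcal P\mathcal Q=I+\mathcal P(\mathcal Q-\Pi_1)$.

*Bounds on $q$.* Consider a matrix entry belonging to eigenvalues $x\ge x'$ of $B$, with weight $\bar w$. The map $D_k$ multiplies it by $\sigma_k=\sum_{j<k}x^jx'^{\,k-1-j}$. For $k\le s+1$ we have $\sigma_k=O(s\bar w)$, so $\|\mathcal Q\|_\circ=O(s)$. Moreover,

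$$\sigma_s^2-\sigma_{s+1}\sigma_{s-1}=(xx')^{s-1},\qquad\sigma_{s+1}\ge(s+1)(xx')^{s/2}.$$

Suppose $x>0$ and put $\rho=\sigma_s/\sigma_{s+1}\le1/x$. The relations above give $(xx')^{s-1}/\sigma_{s+1}\le x^{s-2}/(s+1)\le\bar w/8$. Completing the square, we obtain for all real $u,f$

$$\sigma_{s+1}u^2-2\sigma_suf+\sigma_{s-1}f^2+\tfrac14\bar wf^2\ \ge\ \sigma_{s+1}(u-\rho f)^2+\tfrac18\bar wf^2.$$

If $x\ge1$, then $\sigma_{s+1}\ge\bar w/2$ and $\rho\le1$, so the right side is at least $\bar wu^2/16$. If $0\le x<1$, the left side is nonnegative and $\bar w\le2\le\Gamma$. Summing over all entries gives

$$q(v)+\tfrac14\|E\|_W^2\ge\tfrac1{16}\|\Pi_1v\|_\circ^2 .$$

Since $\mathcal P\preceq2I$, the self-adjoint map $\hat{\mathcal J}=\Pi_2+\mathcal P^{1/2}\mathcal Q\mathcal P^{1/2}$ has its spectrum in $[\frac1{16},O(s)]$.

*The norm.* Put $\mathcal L=I-\eta\mathcal J$. We have $\mathcal J\mathcal P^{1/2}=\mathcal P^{1/2}\hat{\mathcal J}$, so telescoping gives

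$$\mathcal L^k=(1-\eta)^kI-\eta\sum_{j<k}(1-\eta)^{k-1-j}\,\mathcal P^{1/2}(I-\eta\hat{\mathcal J})^j\mathcal P^{1/2}(\mathcal Q-\Pi_1).$$

Thus $\|\mathcal L^k\|_\circ\le(1+O(s\eta k))(1-\eta/16)^{k-1}$, and $\kappa=\sum_{k\ge0}\|\mathcal L^k\|_\circ=O(s^3)$. The norm $|v|=\sum_{k\ge0}\|\mathcal L^kv\|_\circ$ has the stated properties. □

**Lemma 4.5** Let $(c,\beta)\to(c',\beta')$ be a move, and put $\mathcal R'=\mathcal R_{c',\beta'}$. There is a $(c',\beta')$-center $z'$ with the following properties.

- (a) $\|z'-z_*\|_\circ\le s^{-20}$ and $\operatorname{dist}(H_{z_*},H_{z'})\le N^{1/4}$. The local norm at $z'$ is at most $2\|\cdot\|_\circ$.
- (b) Let $\|z_0-z_*\|_\circ\le s^{-20}$ and $z_{k+1}=z_k-\eta\tilde{\mathcal R}_k$. As long as all previous errors satisfy $\|\tilde{\mathcal R}_j-\mathcal R'(z_j)\|_\circ\le s^{-25}$, we have $\|z_k-z_*\|_\circ\le s^{-16}$. After $s^4$ such steps, $\|z_k-z'\|_\circ\le\frac12s^{-20}$.

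*Proof.* Lemma 4.1(a) gives $\|B^s\|_*^2\le2\beta m$ and $\|B\|_W^2\le2\beta m$. Lemma 4.2(b) gives $\|\mathcal G(H_z^{-1},P)\|_W=O(m)$ on the complex ball of Lemma 4.3. For the three types of move, the number $\varrho=\|\mathcal R'(z_*)\|_\circ$ is therefore, respectively,

$$O(s^2\delta),\qquad O(\delta\sqrt{\beta m/n}),\qquad O(\delta/N).\tag{10}$$

The same bounds show that $\|\mathcal R'-\mathcal R\|_\circ=O(s^2\delta)$ on that ball.

By Cauchy's estimates and Lemmas 4.3 and 4.4, $\|D\mathcal R'(z)-\mathcal J\|_\circ=O(s^{-2})$ whenever $|z-z_*|\le s^{-4}$. At such points,

$$|(I-\eta D\mathcal R'(z))v|\le|v|-\|v\|_\circ+O(\kappa\eta s^{-2})\|v\|_\circ\le\big(1-\tfrac1{2\kappa}\big)|v|.$$

So $z\mapsto z-\eta\mathcal R'(z)$ is a contraction on this ball, and by (10) it maps the ball into itself. Its fixed point $z'$ satisfies $|z'-z_*|\le2\kappa^2\eta\varrho=O(s^4\varrho)\le s^{-20}$. Both $P$ and $H_{z'}$ are positive definite there. By (5), the second component of $z'$ is positive semi-definite, so $z'$ is a center.

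Lemma 4.3 gives

$$\operatorname{dist}(H_{z_*},H_{z'})=O(s^5\varrho)\min\{\beta^{-1/2},\sqrt m\}.$$

This is at most $N^{1/4}$ in each case of (10), because $\bar\beta^{-1/2}=N^{1/4}$ and $\sqrt{m/n}\le N^{1/4}$. By Lemma 4.3 and (6), the matrices $P$ and $P+Y_{s-1}$ change by factors $1\pm O(s^{-19})$ in the Löwner order. This compares the local norms and proves (a).

For (b), we have $|z_0-z'|\le2\kappa s^{-20}$ and, by induction,

$$|z_k-z'|\le2\kappa s^{-20}\big(1-\tfrac1{2\kappa}\big)^k+2\kappa^2\eta s^{-25}.$$

The right side is always $O(s^{-17})$, and it is $O(s^{-21})$ for $k=s^4$. □

## 5. Analysis of the Algorithm for SDO

It remains to carry out the corrections cheaply. We begin with two lemmas on low-rank updating.

**Lemma 5.1** Let $E$ be symmetric of order at most $N$, with at most $r$ eigenvalues of modulus above $\alpha>0$. Let $U$ be its spectral projector for the moduli above $2\alpha$. Let $\Pi$ be the orthogonal projector onto the range of $E^s\Omega$, where $\Omega$ is a standard Gaussian matrix with $r$ columns. If $r$ is at least the order of $E$, take $\Pi=I$. With probability at least $1-2^{-s/5}$,

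$$\pm(\Pi E\Pi-E)\preceq4\alpha(I-U)+2^{2-s/2}\|E\|_2I.$$

*Proof.* Order an eigenbasis by decreasing modulus, and let $\Omega_1$ consist of the first $r$ rows of $\Omega$. The distance from a column of $\Omega_1$ to the span of the others is the modulus of a standard Gaussian. Hence $\Pr(\|\Omega_1^{-1}\|>t)\le r^{3/2}/t$. Together with Markov's inequality for $\|\Omega\|^2$, this gives $\sqrt N\|\Omega\|\|\Omega_1^{-1}\|\le2^{s/2}$ with the stated probability.

If $|\lambda_i(E)|>2\alpha$, the vector $\lambda_i^{-s}E^s\Omega\Omega_1^{-1}e_i$ lies within $2^{-s}\|\Omega\|\|\Omega_1^{-1}\|$ of the $i$th eigenvector. Thus $\|(I-\Pi)U\|\le2^{-s/2}$.

Put $E_2=E(I-U)$. It follows that $\Pi E\Pi$ is within $4\cdot2^{-s/2}\|E\|_2$, in spectral norm, of $EU+(I-U)\Pi E_2\Pi(I-U)$. Since $\|E_2\|_2\le2\alpha$, the claim follows. □

**Lemma 5.2** Let $\delta/N\le\zeta\le1/10$. At most $\sqrt ns^{35}$ positive definite matrices $Z_0,Z_1,\dots$ of a fixed order at most $N$ are revealed one at a time, possibly adaptively. Suppose that:

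- $Z_t\approx_{O(\log n)}Z_0$, and $Z_t$ can be applied to $r$ vectors at cost $T(r)$;
- there are matrices $Z_t^\circ\approx_{\zeta s^{-10}}Z_t$, not necessarily known, with $\operatorname{dist}(Z^\circ_t,Z^\circ_{t+1})\le\zeta N^{1/4}s^{30}$.

Then matrices $R_t$ with $\|R_t^TZ_tR_t-I\|_2\le\zeta$ can be computed at total cost $\sqrt nN^{\chi+o(1)}$. At each time, the conditional probability of a first failure is at most $2^{-s/5}$. For fixed matrices $F_1,F_2$ with dimensions at most $N$, the products $F_1R_tR_t^TF_2$ are available within the same cost.

*Proof.* Factor $Z_0$ exactly. Write $t>0$ in base $s$. It has at most $J$ digits, where $J\le\frac12\log_2s+37$, so $24^J\le s^4$. Put $\zeta_\ell=24^{\ell-J}\zeta\ge\zeta s^{-4}$. We maintain accuracy $\zeta_\ell$ whenever $t$ has $\ell$ nonzero digits.

Let the lowest nonzero digit of $t$ be in position $j$, and let $t'$ be obtained by setting it to zero. Then $t-t'<s^{j+1}$. By the triangle inequality, at most $r_j=\lceil s^{2j+70}\sqrt N\rceil$ eigenvalues of $(Z^\circ_{t'})^{-1}Z_t^\circ$ have a logarithm of modulus above $\zeta_{\ell-1}$. By the minimax principle, $\bar Z=R_{t'}^TZ_tR_{t'}$ has at most $r_j$ eigenvalues outside $[1-\alpha,1+\alpha]$, where $\alpha=4\zeta_{\ell-1}\le1/60$.

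Apply Lemma 5.1 to $E=\bar Z-I$, and write $\Pi=QQ^T$ with orthonormal columns in $Q$. We have $\bar Z\succeq(1-2\alpha)(I-U)$, and the spectrum of $\bar Z$ lies between $n^{-O(1)}$ and $n^{O(1)}$. Therefore

$$\pm(I-\Pi+\Pi\bar Z\Pi-\bar Z)\preceq5\alpha\bar Z.$$

Factor $Q^T\bar ZQ=LL^T$ and set $R_t=R_{t'}(I-\Pi+QL^{-T}Q^T)$. Its accuracy is $6\alpha=\zeta_\ell$.

Both $R_t-R_{t'}$ and $R_tR_t^T-R_{t'}R_{t'}^T$ are given in factored form, with rank at most $\min\{r_j,N\}$. By (4), all the work at time $t$ costs $s^jN^{\chi+o(1)}$. Position $j$ occurs at most once in $s^j$ steps. Summing over $j$ completes the proof. □

We now define $\tilde{\mathcal R}_{c',\beta'}(z)$ at $z=(y,B_z)$. The matrix $B_z$ is stored as $FB^\flat F^T$, with an explicit $N\times N$ matrix $B^\flat$. Let $\zeta=\delta N^{-1/4}$.

**Step 1.** Apply Lemma 5.2 with accuracy $\zeta$ to the successive matrices $S=S(y)$. It supplies $R$, the matrix $\tilde P=RR^T$, and the products $F^T\tilde PF$, $\tilde PF$ and $C\tilde PF$.

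**Step 2.** Let $\bar P=\sum_{j=0}^s(I-R^TSR)^j$ and $\bar Y_k=(\bar PR^TB_zR)^k\bar P$ for $k\in\{s-1,s\}$. These matrices are applied to vectors but never formed. Use Lemma 5.1 on each $\bar Y_k$ with $r=\lceil s\sqrt N\rceil$, and put $\tilde Y_k=R\Pi\bar Y_k\Pi R^T$.

**Step 3.** Let $\tilde H=H(\tilde P+\tilde Y_{s-1},\tilde P)$, kept in the product form (3). A second instance of Lemma 5.2 supplies $R_H$ with $\|R_H^T\tilde HR_H-I\|_2\le1/10$.

**Step 4.** The first component of $\tilde{\mathcal R}$ is the solution $d$, to relative error $\delta$ in the energy norm, of

$$\big(\tilde H+\Gamma H(\tilde P,\tilde P)\big)d=\mathcal A\big(\Gamma(2\tilde P-\tilde PS\tilde P)+\tilde Y_s\big)-\Gamma c'.$$

It is computed by Richardson iteration with preconditioner $R_HR_H^T$.

**Step 5.** Let $\pi$ be the Taylor polynomial of degree $s$ of $x^{-1/2}$ at $1$. Draw $\nu=\lceil\sqrt N/\delta^2\rceil$ vectors $h_j=R_H\pi(R_H^T\tilde HR_H)g_j$, with independent standard Gaussian $g_j$. The second component of $\tilde{\mathcal R}$ is $B_z-\tilde{\mathcal T}$, where

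$$\tilde{\mathcal T}=\beta'\,\mathcal G\Big(\frac1\nu\sum_jh_jh_j^T,\ \tilde P\Big).$$

The corrected matrix $(1-\eta)B_z+\eta\tilde{\mathcal T}$ is again positive semi-definite. By (3), it has the required stored form.

**Lemma 5.3** In the setting of Lemma 4.5, let $B_z\succeq0$ and $\|z-z_*\|_\circ\le s^{-16}$, and suppose that $R$ has the stated accuracy. Except with probability $3\cdot2^{-s/5}$, the following hold:

- $\tilde H\approx_{O(s^{-15})}H_{z_*}$;
- if $R_H$ has the stated accuracy, then $\|\tilde{\mathcal R}-\mathcal R'(z)\|_\circ\le s^{-25}$.

Apart from the calls to Lemma 5.2, the correction costs $N^{\chi+o(1)}$.

*Proof.* We use the normalization of Section 4.

*The low-rank terms.* By Lemma 4.1(a), $\|P^{1/2}B_zP^{1/2}\|^2=O(\sqrt N)$. So this matrix has $O(\sqrt N)$ eigenvalues above $\frac12$. Its spectral norm is $O(1)$, and hence

$$\|\bar Y_k-R^{-1}Y_kR^{-T}\|_2\le(O(\zeta))^s\le2^{-s}.$$

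Thus $\bar Y_k$ has $O(\sqrt N)$ eigenvalues above $2^{2-s}$. Lemma 4.3 gives $\|\bar Y_k\|_2=O(\sqrt N)$. Lemma 5.1 now yields $\|\tilde Y_k-Y_k\|\le\zeta$, and clearly $\tilde Y_k\succeq0$.

It follows that $\tilde H\approx_{O(\zeta)}H_z\approx_{O(s^{-15})}H_{z_*}$. Likewise, the matrix in Step 4 is $\approx_{O(s^{-15})}M_{z_*}$.

*The first component.* We have

$$\|P-2\tilde P+\tilde PS\tilde P\|=\|(P-\tilde P)S(P-\tilde P)\|=O(\zeta^2\sqrt n)=O(\delta^2).$$

By (7), the right-hand side in Step 4 therefore causes an error $O(\delta)$. Since $\|\mathcal R'(z)\|_\circ=O(s^{-15})$, the inexact matrix and the inexact solve add $O(s^{-30})$.

*The bias of the second component.* For every type of move, $B_1=\beta'\sum_iA_i^2$ satisfies $\|B_1\|_2=O(1)$ and $\operatorname{Tr}(WB_1)\le\sqrt N$. The exact matrix $\mathcal T'=\beta'\mathcal G(H_z^{-1},P)$ satisfies $\mathcal T'\preceq2B_1$. The covariance of $h_j$ is $\approx_{O(\zeta)}H_z^{-1}$, so $\mathbb E\tilde{\mathcal T}\approx_{O(\zeta)}\mathcal T'$. Therefore

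$$\|\mathbb E\tilde{\mathcal T}-\mathcal T'\|_W\le O(\zeta)\big(\|\mathcal T'\|_2\operatorname{Tr}(W\mathcal T')\big)^{1/2}=O(\delta).$$

*Its fluctuation.* One sample $\xi=\beta'A(h)\tilde PA(h)$ satisfies $\|\xi\|_W\le2\beta'\|h\|\,\|A(h)\|_2$, because the $W^{1/2}A_i$ are orthonormal. Also $\beta'\,\mathbb EA(h)^2\preceq2B_1$. By (G1) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\xi\|_W^2=O(\beta'm\log n)=O(s\sqrt N).$$

Averaging $\nu$ samples and applying (G2) with $q=s$ gives $\|\tilde{\mathcal T}-\mathbb E\tilde{\mathcal T}\|_W=O(s^{3/2}\delta)$, except with probability $e^{-s}$. The total error is below $s^{-25}$.

*The cost.* By (3), Steps 2–5 consist of $s^{O(1)}$ operations of cost $T(\sqrt N)$ and entrywise operations on $N\times N$ matrices. In Step 4 the preconditioned system has condition number $O(\Gamma)$. There we use $\mathcal A(\tilde PS\tilde P)=\mathcal A(\tilde PC\tilde P)-H(\tilde P,\tilde P)y$. The first term needs only the inner products of corresponding columns of $\tilde PF$ and $C\tilde PF$. □

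**Lemma 5.4** TRACK returns a point with $\lambda(y;\alpha c)\le1/10$ at expected cost $\sqrt nN^{\chi+o(1)}$.

*Proof.* After $O(\log s)$ Newton steps, $z$ is within $s^{-20}$ of the $(c,0)$-center in its local norm. Lemma 4.5 defines a sequence of centers along the schedule. We argue by induction over the corrections, up to the first failure of a random step.

By Lemma 4.5(b), the current point is within $s^{-16}$ of the center at which the current move began. Lemma 4.1(c) therefore gives the comparison with $Z_0$ required by Lemma 5.2, for both sequences. The remaining hypothesis holds as follows.

- For the slack matrices, take $Z_t^\circ=Z_t$. Consecutive ones are at distance at most $1=\zeta N^{1/4}s^{30}$.
- For the matrices $\tilde H$, take $Z_t^\circ=H_{z_*}$, where $z_*$ is the center at which the current move began. Lemma 5.3 and Lemma 4.5(a) give the required bounds.

Lemma 5.3 then gives the accuracy needed for the next correction. By Lemma 4.5, each move ends within $s^{-20}$ of the new center in the new local norm. This completes the induction.

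There are at most $\sqrt ns^{35}$ corrections, so the probability of any failure is at most $5\sqrt ns^{35}2^{-s/5}\le\frac12$. Without a failure, the last point is within $s^{-20}$ of the $(\alpha c,0)$-center. In the normalization at that center, $\alpha c=\mathcal A(I)$. Hence $\lambda(y;\alpha c)\le\|S(y)-I\|\le s^{-20}$, and the final test succeeds.

All ranks and iteration counts are fixed in advance, so every attempt costs $\sqrt nN^{\chi+o(1)}$. The expected number of attempts is at most two. □

The starting point may be far from the central path. We reach the path by the auxiliary-path device of [3].

**Lemma 5.5** If $\tau=O(n)$, a point with $\lambda(y;b)\le1/4$ can be found from the input of Algorithm 1 at expected cost $\sqrt nN^{\chi+o(1)}$.

*Proof.* We have $\psi(t)\ge\frac12(t-1)^2$ by [1, Lemma 4.5], and $\psi(t)\ge\frac12(e^{1/t-1}-1)$ for $t\le\frac12$. Hence $X^0\bullet S^0=O(n)$ and $(S^0)^{-1}\preceq O(\log^2n)X^0$.

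Put $\mu(y)=1+b^T(y-y^0)$ and $S'(y)=S(y)\oplus\mu(y)$. This pencil has the form (1) with parameters $n+1$ and $N+1$. Let $\lambda'$ be its decrement. The gradient of $-\log\det S'$ is $g(y)=\mathcal A(P)-b/\mu(y)$, and $\lambda'(y^0;g(y^0))=0$.

Whenever $S'(y)\succ0$, the identity $X^0\bullet S(y)+\mu(y)=X^0\bullet S^0+1$ gives

$$\mu(y)=O(n),\qquad \operatorname{Tr}(S'(y^0)^{-1}S'(y))=O(n\log^2n).$$

This trace bounds the dual local norm of $g(y^0)$ at $y$. Starting from $c=g(y^0)$, call TRACK on $S'$ with $\alpha=\frac12$ a total of $O(\log n)$ times, and finish with $O(\log n)$ Newton steps. This gives $y$ with $\lambda'(y;0)\le1/(20\sqrt n)$.

Write $\mu=\mu(y)$ and $\lambda=\lambda(y;b/\mu)$. The two Hessians differ by $bb^T/\mu^2$, and $\|H(P,P)^{-1/2}b/\mu\|\le\sqrt n+\lambda$. Therefore $\lambda\le(1+\sqrt n+\lambda)/(20\sqrt n)$, which gives $\lambda\le1/4$.

Finally, $Z=S'(y)^{-1/2}S'(y^0)S'(y)^{-1/2}$ satisfies

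$$\operatorname{Tr}Z-(n+1)=g(y)^T(y-y^0)\le\|Z-I\|/20.$$

Thus $1/\mu\le\operatorname{Tr}Z=O(n)$. Another $O(\log n)$ calls of TRACK, now on $S$, lead from $b/\mu$ to $b$. □

**Theorem 5.6** Let the constraint matrices be linearly independent and given in the form (1). Let $1\le\tau=O(n)$ and $0<\epsilon\le1$, and let $\theta\in(0,1)$ be fixed. From a strictly feasible point with $\Psi(X^0,S^0;1)\le\tau$, Algorithm 1 makes $O(\log\frac n\epsilon)$ updates. Each update ends at a strictly feasible point with $\Psi\le\tau$, and the last has $X\bullet S\le\epsilon$. In the model of Section 2, the expected number of operations is

$$\sqrt n\,N^{\chi+o(1)}\log\frac n\epsilon,\qquad\chi=\max\{\omega-\tfrac14,\ \omega'\}.$$

With $\omega=9/4$ and $\omega'=2$, this is $\sqrt nN^{2+o(1)}\log\frac n\epsilon$.

*Proof.* There are at most $\lceil\theta^{-1}\log(2n/\epsilon)\rceil$ updates. Each makes $O(1)$ calls of TRACK and solves one further Newton system. Lemmas 5.4 and 5.5 give the cost. Lemma 2.1 gives feasibility, proximity and the duality gap. □

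## 6. Examples

Suppose that $X=I$ is feasible and that $I$ lies in the span of the $A_i$. Scale $C$ so that $\|C\|\le1/10$. As in Lemma 2.1, the pair $X^0=I$, $S^0=I+C$ has $\Psi<1$, so no starting point needs to be supplied.

This applies to the max-cut relaxation, whose constraints are $X_{ii}=1$. There $N=n$ for every weighted graph, dense or sparse. The table gives the exponent of $n$ in the total cost.

| Matrix multiplication | $\omega$ | $\omega'$ | Methods of [1, 2, 3] | Theorem 5.6 |
|---|---|---|---|---|
| Schoolbook | 3 | 2.5 | 3.5 | 3.25 |
| [14] | 2.372 | 2.05 | 2.872 | 2.622 |
| [12, 13] | 2.25 | 2 | 2.75 | 2.5 |

The same starting point serves for the Lovász theta problem of a graph with $e$ edges, normalized by $\operatorname{Tr}X=n$. Here $N=n+e$. The exponents in the last row give $\sqrt n(n+e)^{2+o(1)}\log\frac n\epsilon$ expected operations.

## 7. Concluding Remarks

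We have lowered the work bound that follows from [1, Theorem 5.9] by a polynomial factor, for constraints of the form (1) and under the same starting hypothesis. With the exponents of [12, 13] and $N=O(n)$, an inner step costs on average $n^{2+o(1)}$, essentially the cost of writing down one iterate.

The result is asymptotic. The inner loop still takes $\sqrt nN^{o(1)}$ small steps per update, and the hidden factors are very large. We make no claim about bit complexity or practical speed. We also leave open whether the max-cut relaxation can be solved in $n^{\omega+o(1)}\log\frac n\epsilon$ operations.

## References

1. D. Zhao, M. Zhang: A primal-dual large-update interior-point algorithm for semi-definite optimization based on a new parametric kernel function. *Stat. Optim. Inf. Comput.* 1 (2013). DOI 10.19139/soic.v1i1.8.
2. J. Peng, C. Roos, T. Terlaky: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.* 93 (2002), 129–171.
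3. Y. Nesterov, A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
4. N. Karmarkar: A new polynomial-time algorithm for linear programming. *Combinatorica* 4 (1984), 373–395.
5. M. B. Cohen, Y. T. Lee, Z. Song: Solving linear programs in the current matrix multiplication time. *J. ACM* 68 (2021).
6. S. Jiang, R. Kyng, G. Zöcklein: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.
7. H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song: A faster interior point method for semidefinite programming. FOCS 2020.
8. B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang: Solving SDP faster: a robust IPM framework and efficient implementation. FOCS 2022.
9. S. Jiang, B. Natura, O. Weinstein: A faster interior-point method for sum-of-squares optimization. arXiv:2202.08489.
10. Z. Song, R. Zhang: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.
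11. Y. T. Lee, A. Sidford: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.
12. Z. Song, R. Zhang: Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657.
13. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
14. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou: More asymmetry yields faster matrix multiplication. SODA 2025.
15. Y. T. Lee, S. Vempala: Tutorial on the robust interior point method. Preprint, 2021.
16. N. Halko, P.-G. Martinsson, J. A. Tropp: Finding structure with randomness. *SIAM Rev.* 53 (2011), 217–288.
17. G. Lotti, F. Romani: On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23 (1983), 171–185.
18. J. A. Tropp: User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.
19. S. Janson: *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
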